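# Which Graph-Based Discriminators Can Be Fooled?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential model of generative adversarial learning, a generator proposes distributions until no discriminator can tell its proposal from a hidden target. For discriminators that inspect one sample point, boundedly many rounds suffice exactly when the Littlestone dimension is finite. Livni and Mansour (2019) asked for the corresponding characterization for *graph-based* discriminators, which inspect $k$ independent points at once.

We answer this question. A class can be fooled if and only if it has finite Littlestone dimension and is *mergeable*, meaning that a committee of distributions that nearly agree on every discriminator can be replaced by a single distribution. The second condition is automatic for $k=1$ and can fail for $k=2$. We also give a purely combinatorial characterization of the classes that remain foolable when one adds any unary Littlestone class and confines the game to any convex model. These are the classes with bounded Littlestone dimension on axis-parallel lines in which each discriminator distinguishes boundedly many kinds of vertices. As consequences, foolability is not preserved under unions, and the known equivalence between sequential and differentially private generation fails for graphs.

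## 1 Introduction

Generative models are often trained against a family of tests. The model is revised whenever a test separates it from the data, and training ends when no test does. A basic question is which families allow this process to end after a bounded number of revisions. Bousquet, Livni and Moran (2020) answered it for tests that look at one point at a time.

Many useful tests look at several points. Examples include the birthday test for mode collapse (Arora et al., 2018) and the packed discriminators of Lin et al. (2018). Livni and Mansour (2019) modeled such tests as hypergraphs, studied their sample complexity and expressive power, and left open which classes of them a sequential generator can fool. We resolve that problem. Our main tool is adapted from the work of Holzman, Moran and Shlimovich (2026) on uniform laws of large numbers: recombine coordinates into a product grid, and control the grid one axis-parallel line at a time.

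### 1.1 Sequential Fooling

Let $V$ be a measurable space with measurable points, and let $\Delta(V)$ be its set of probability distributions. A *discriminator* of arity $r$ is a symmetric measurable function $g:V^r\to\{0,1\}$.

Throughout, $\mathcal G$ is a class of discriminators of arity at most $k$. We regard each as a function on $V^k$ that ignores the surplus coordinates. For a distribution $P$ on $V^k$, write $P(g)$ for the expectation of $g$. For $p\in\Delta(V)$, write $p(g):=p^{\otimes k}(g)$.

Fix a nonempty model $\mathcal P\subseteq\Delta(V)$, an accuracy $\varepsilon>0$, and a hidden target $p^\star\in\mathcal P$. In each round the generator proposes some $p\in\mathcal P$. An adversary answers with an *objection* $(g,\sigma)\in\mathcal G\times\{\pm1\}$ satisfying
$$\sigma\,\bigl(p^\star(g)-p(g)\bigr)>\varepsilon .$$
The game ends when no objection exists.

**Definition 1 (Foolability).** Let $T(\varepsilon)$ be the least $T$ such that some deterministic generator receives at most $T$ objections, for every target and adversary. The pair $(\mathcal G,\mathcal P)$ is *foolable* if $T(\varepsilon)<\infty$ for all $\varepsilon>0$. The class $\mathcal G$ is *foolable* if $(\mathcal G,\Delta(V))$ is.

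> **The problem of Livni and Mansour.** Which classes of graph-based discriminators are foolable? Is there an extension of the Littlestone dimension that describes them?

Two known cases suggest what an answer might look like.

#### Discriminators That See One Point (Littlestone Theory)

The Littlestone dimension $\mathrm{Ldim}(\mathcal G)$ is the largest depth of a complete binary tree, with nodes labeled by points of $V^k$, in which every branch is realized by a member of $\mathcal G$ (Littlestone, 1988). The dual dimension $\mathrm{Ldim}^*(\mathcal G)$ exchanges the roles of points and functions. For $k=1$, a class is foolable exactly when these dimensions are finite. The same condition characterizes the existence of differentially private synthetic data (Bousquet, Livni and Moran, 2020).

#### Generators That See the Data (Linear VC Theory)

Suppose instead that the generator receives a sample from $p^\star$. The empirical distribution of a large enough sample then fools $\mathcal G$ whenever the restrictions of $\mathcal G$ to axis-parallel lines have bounded VC dimension (Livni and Mansour, 2019). Holzman et al. (2026) call this parameter the *linear VC dimension*. It can be finite when the VC dimension on $V^k$ is infinite.

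It is natural to guess that foolability is characterized by the Littlestone dimension on lines. The guess is false, but that dimension does enter the characterization of a robust form of foolability.

**Roadmap.** Section 2 states the two characterizations, followed by examples (Section 2.1) and bounds on the number of rounds (Section 2.2). Section 3 describes the generator and the main lemma. The appendices contain complete proofs.

## 2 Main Results

We need one condition on distributions and two combinatorial parameters.

**Mergeability.** When $k=1$, the map $p\mapsto p(g)$ is linear, so a generator can average several candidates by mixing them. When $k\ge2$, mixing can change $p(g)$ even if all candidates agree on it. The following condition asks for a substitute only when the candidates nearly agree.

**Definition 2 (Mergeability).** A list $p_1,\dots,p_M\in\Delta(V)$ is a *$\delta$-committee* for $\mathcal G$ if
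$$\frac1{M^2}\sum_{i,j}|p_i(g)-p_j(g)|\le\delta\qquad\text{for all }g\in\mathcal G.$$
A distribution $p$ *$\varepsilon$-merges* the list if $|p(g)-\frac1M\sum_ip_i(g)|\le\varepsilon$ for all $g\in\mathcal G$. The class is *mergeable* if for every $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-committee is $\varepsilon$-merged by some $p\in\Delta(V)$.

**Lines and Twins.** An axis-parallel line in $V^k$ is obtained by fixing all coordinates but one. The *links* of an $r$-ary discriminator $g$ are the unary discriminators $g(\cdot,y)$ with $y\in V^{r-1}$. Two vertices are *twins* for $g$ if substituting one for the other in a coordinate never changes $g$. This is an equivalence relation.

**Definition 3.** The *linear Littlestone dimension* $\mathrm{LLdim}(\mathcal G)$ is the supremum, over axis-parallel lines, of the Littlestone dimension of $\mathcal G$ restricted to the line. The *twin number* $\mathrm{twin}(\mathcal G)$ is the supremum, over $g\in\mathcal G$, of the number of twin classes of $g$.

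> **Theorem 4 (Main Result).** For a class $\mathcal G$ of discriminators of arity at most $k$, the following are equivalent:
> 1. $\mathcal G$ is foolable.
> 2. $\mathrm{Ldim}(\mathcal G)<\infty$ and $\mathcal G$ is mergeable.

Mergeability is not defined by shattering. Example 3 shows that this is unavoidable: no dimension that is monotone under restricting the domain characterizes foolability. A combinatorial characterization does exist for a robust form of the property.

> **Theorem 5 (Robust Foolability).** For a class $\mathcal G$ of discriminators of arity at most $k$, the following are equivalent:
> 1. $\mathrm{LLdim}(\mathcal G)<\infty$ and $\mathrm{twin}(\mathcal G)<\infty$.
> 2. The pair $(\mathcal G\cup\mathcal H,\mathcal P)$ is foolable for every unary class $\mathcal H$ of finite Littlestone dimension and every nonempty convex $\mathcal P\subseteq\Delta(V)$.
>
> If $\mathcal G$ contains the links of all its members, both conditions are equivalent to the foolability of $\mathcal G$.

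Unary classes are mergeable and have twin number at most two. Both theorems therefore recover the sequential characterization of Bousquet, Livni and Moran (2020) when $k=1$. We know of no earlier characterization for $k\ge2$.

The closest techniques come from proper learning with equivalence queries, where a mistake bound must be supplemented by a certificate size or a Helly number (Hegedüs, 1995; Hellerstein et al., 1996; Chase and Freitag, 2020). Our generator is a real-valued version of an algorithm of Hanneke, Livni and Moran (2021). Mergeability plays a role like that of the projection number of Bousquet, Hanneke, Moran and Zhivotovskiy (2020).

These works do not address how powers $p^{\otimes k}$ behave under mixing. For that we adapt the coordinatewise analysis of Holzman et al. (2026), which has antecedents in Cai and Daskalakis (2017) and Livni and Mansour (2019). We combine it with arguments from stability theory (Shelah, 1978).

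### 2.1 Examples

Some of the examples mix arities. They can be made $k$-uniform by replacing each unary $h$ with the clique $h(x_1)\cdots h(x_k)$. This does not affect foolability, since $|a-b|^k\le|a^k-b^k|\le k|a-b|$ for $a,b\in[0,1]$.

**Example 1 (Matchings).** Let $\mathcal G$ consist of all matchings on $\mathbb N$, the undirected analogue of the permutation graphs of Holzman et al. A matching meets each line in at most one point, so $\mathrm{LLdim}(\mathcal G)=1$. Any set of disjoint edges is shattered, so $\mathrm{Ldim}(\mathcal G)=\infty$. By Theorem 4, the class is not foolable.

**Example 2 (The birthday test).** Let $V=[n]$, and let $\mathcal G$ consist of the collision test $\mathbf 1[x=y]$ and all point tests $\mathbf 1[x=v]$. Its Littlestone dimension is bounded independently of $n$. Nevertheless,
$$T(\varepsilon)\ge n-1\qquad\text{for every }\varepsilon<1/2.$$
On $V=\mathbb N$ the class is not foolable, although the collision test alone and the point tests alone are. The class does admit differentially private synthetic data. Thus sequential and private generation differ already for graphs.

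**Example 3 (Comparing clique numbers).** For a finite hypergraph $H$ of arity $k\ge2$, with loops allowed, let $\lambda(H)=\max_p p(H)$. Set $\lambda(H)=0$ if $H$ has no vertices. Let $g$ be the disjoint union of one copy of $H_0$ and countably many copies of $H_1$, the latter on vertex sets $V_1,V_2,\dots$

**Proposition 6.** *Suppose $\lambda(H_1)>0$. The class $\{g,\mathbf 1_{V_1},\mathbf 1_{V_2},\dots\}$ is foolable if and only if $\lambda(H_0)\ge\lambda(H_1)$.*

For simple graphs, $\lambda(H)=1-1/\omega(H)$, where $\omega$ is the clique number (Motzkin and Straus, 1965). Foolability can therefore depend on which of two graphs has the larger clique. Taking $H_0=H_1$ gives a foolable class that stops being foolable when the finitely many vertices of $H_0$ are deleted.

**Example 4 (Stars).** Let $V$ consist of $\mathbb N$ and one extra vertex $y_A$ for each finite $A\subset\mathbb N$. Let $g_A$ be the star joining $y_A$ to $A$. The class of these stars has linear Littlestone dimension $1$ and twin number $3$, so it is robustly foolable. Yet for every unary class of finite VC dimension, some star separates by $1/2$ two distributions that are arbitrarily close on that class. Robust foolability is thus compatible with greater distinguishing power than unary VC classes have.

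Appendix C proves the claims in Examples 2–4.

### 2.2 Quantitative Bounds

Two parameters of the pair $(\mathcal G,\mathcal P)$ determine the number of rounds up to a nearly quadratic gap and a constant factor in the accuracy. The first is the sequential fat-shattering dimension (Rakhlin et al., 2015), which we call rank.

**Definition 7 (Rank and Helly number).** Consider a complete binary tree whose internal nodes are labeled by pairs $(g,\theta)\in\mathcal G\times\mathbb R$. A family $\mathcal Q$ of distributions on $V^k$ *$\gamma$-shatters* the tree if, for every branch $\sigma\in\{\pm1\}^d$, some $Q\in\mathcal Q$ satisfies $\sigma_t(Q(g_t)-\theta_t)>\gamma$ at all nodes $(g_t,\theta_t)$ of the branch. The *$\gamma$-rank* of $\mathcal Q$ is the largest depth of such a tree, and is $-1$ if $\mathcal Q=\emptyset$. Identifying $p$ with $p^{\otimes k}$, let $D(\gamma)$ be the $\gamma$-rank of $\mathcal P$.

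A *specification* assigns a nonempty closed interval $I_g\subseteq[0,1]$ to each $g\in\mathcal G$. We say that $p$ *$\gamma$-satisfies* $I_g$ if $\mathrm{dist}(p(g),I_g)\le\gamma$. The *Helly number* $h(\gamma,\varepsilon)$ is the least $h\ge1$ such that the following holds for every specification: if every set of at most $h$ intervals is $\gamma$-satisfied by a common member of $\mathcal P$, then some member of $\mathcal P$ $\varepsilon$-satisfies all the intervals.

**Theorem 8.** *For every pair $(\mathcal G,\mathcal P)$, put $D=D(\varepsilon)$ and $h=h(3\varepsilon,4\varepsilon)$. Then $T(\varepsilon)\ge\max\{D,h-1\}$, and if $D$ and $h$ are finite,*
$$T(7\varepsilon)\le 8hD\ln(4h).$$
*Moreover, $D=O(\mathrm{Ldim}^*(\mathcal G)/\varepsilon^2)$. If $\mathcal P=\Delta(V)$ and $\varepsilon\le(2e)^{-k}/3$, then $T(\varepsilon)=\Omega\bigl(\mathrm{Ldim}^*(\mathcal G)/(k2^k)\bigr)$.*

Our proof of Theorem 5 bounds the Helly number through Ramsey's theorem, and the resulting bound is very large.

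**Question 9.** *For fixed $k$ and $\varepsilon$, is $T(\varepsilon)$ polynomial in $\mathrm{Ldim}^*(\mathcal G)$ and $\mathrm{twin}(\mathcal G)$?*

## 3 Technical Overview

**The generator.** A set $A$ of candidate targets with finite $\gamma$-rank has a *center* $f_A:\mathcal G\to[0,1]$. For every $g$, both *tails*
$$\{p\in A:p(g)>f_A(g)+3\gamma\},\qquad\{p\in A:p(g)<f_A(g)-3\gamma\}$$
have smaller rank than $A$. Proposing the center would force progress, but it may be far from every distribution. In that case the Helly property provides a short certificate, which splits $A$ into a few sets of smaller rank. The generator runs this idea on a weighted list of sets.

> **Propose-or-Split Algorithm.**
>
> **Input:** $\gamma,\varepsilon>0$ and $h=h(3\gamma,\varepsilon)$. The game has accuracy $\varepsilon+3\gamma$.
>
> Start with the list $(\mathcal P)$. A set of rank $r$ has weight $(4h)^r$, empty sets are discarded, and $\Phi$ is the total weight. Repeat:
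>
> 1. **Form a specification.** For each $g$, let $a_g$ be the least number such that the sets with $f_A(g)\le a_g$ weigh at least $\Phi/(4h)$. Let $b_g$ be the greatest number such that the sets with $f_A(g)\ge b_g$ weigh at least $\Phi/(4h)$. Put $I_g=[a_g,b_g]$.
> 2. **Propose.** If some $p\in\mathcal P$ $\varepsilon$-satisfies all intervals, propose it. On objection $(g,+)$, replace every $A$ with $f_A(g)\le a_g$ by its upper tail for $g$. On objection $(g,-)$, replace every $A$ with $f_A(g)\ge b_g$ by its lower tail for $g$.
> 3. **Split.** Otherwise, choose at most $h$ intervals that no member of $\mathcal P$ simultaneously $3\gamma$-satisfies. Replace every $A$ whose center lies in all of them by its tails for the corresponding discriminators.

**Bounding the Helly number.** Suppose that all small parts of a specification are satisfiable. Finite rank then yields a long list $p_1,\dots,p_m$ in which each interval is badly violated by only boundedly many members. It remains to turn this list into one distribution.

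The $k$-th power of the mixture of $(p_i)_{i\in J}$ is the average of the grid of products
$$p_{i_1}\otimes\dots\otimes p_{i_k},\qquad (i_1,\dots,i_k)\in J^k .$$
We know the values of $g$ only on the diagonal of this grid. Our main lemma extends that knowledge to the rest.

**Recombination lemma (informal).** *Suppose the linear Littlestone dimension and the twin number are bounded. Then every long list has a long sublist $J$ such that each discriminator is nearly constant on the grid $J^k$, once boundedly many indices are removed.*

Bounded twin number lets us group the indices into blocks that $g$ can barely distinguish. If $g$ varies on the grid, it jumps between two blocks along an axis-parallel line. We choose $J$ by Ramsey's theorem so that other discriminators reproduce this jump at every position of one fixed line. This gives a long sequence of thresholds on that line, which the linear Littlestone dimension forbids.

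For Theorem 5, the lemma shows that the mixture satisfies the specification. For Theorem 4, its one-dimensional case produces a committee, which we then merge.

**Necessity.** A polarization identity recovers $g(x_1,\dots,x_k)$ from the uniform distributions on subsets of the $x_i$. This forces the full Littlestone dimension to be finite. The same identity turns a discriminator with many twin classes into a list of distributions that agree on it but whose mixture does not.

## Appendix A. Proofs of Theorems 4, 5 and 8

**Overview.** We first derive the theorems from Propositions 10–12 and the lemmas of Appendix B, and then prove the propositions. Besides the finite Ramsey theorem, we use three known facts about Boolean classes.

- **(F1)** Say that a class contains $m$ thresholds if there are points $x_v$ and functions $g_u$, for $u,v\in[m]$, with $g_u(x_v)=\mathbf 1[v\le u]$. Littlestone dimension at least $d$ implies $\lfloor\log_2d\rfloor$ thresholds, and $d$ thresholds imply Littlestone dimension at least $\lfloor\log_2d\rfloor$ (Shelah, 1978; see Alon et al., 2019). Consequently the primal and dual dimensions are each bounded by a function of the other.
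- **(F2)** If $\mathcal F$ has Littlestone dimension $\ell$, then $\mathbb E\max_{f\in\mathcal F}\sum_{t\le d}\sigma_tf(z_t)\le C\sqrt{\ell d}$. Here the $\sigma_t$ are independent uniform signs, $z_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$, and $C$ is universal (Alon et al., 2021).
- **(F3)** A union of two classes of finite Littlestone dimension has finite Littlestone dimension. Indeed, one can run a learner for the first until it exceeds its mistake bound, and then switch.

Theorem 8 is the combination of Propositions 10–12 and Lemma 14. Proposition 10, applied with $\varepsilon=18\gamma$, also gives the criterion
$$D(\gamma)<\infty\ \text{ and }\ h(\gamma,6\gamma)<\infty\ \text{ for all }\gamma>0\quad\Longrightarrow\quad(\mathcal G,\mathcal P)\text{ is foolable}.\tag{1}$$

### A.1 Proof of Theorem 4

**(1)$\Rightarrow$(2).** Proposition 12 and (F1) give $\mathrm{Ldim}(\mathcal G)<\infty$. Proposition 11(c) gives mergeability.

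**(2)$\Rightarrow$(1).** Fix $\gamma>0$. By Lemma 14, $D=D(\gamma)$ is finite. Choose $\delta$ so that every $\delta$-committee can be $\gamma$-merged, and put $\eta=\min\{\delta,\gamma\}/3$.

Regard $\mathcal G$ as a unary class on the domain $V^k$. As such it has finite linear Littlestone dimension and twin number at most $2$. Let $c$ be the constant of Lemma 16 for this class and $\eta$. Choose $M>c+2^{D+2}$ with $c/M\le\eta$, and let $m$ be the corresponding list length in that lemma. We show that $h(\gamma,6\gamma)\le2^m$.

Take a specification in which any $2^m$ or fewer intervals are simultaneously $\gamma$-satisfiable. Lemma 17 gives $p_1,\dots,p_m$. Applying Lemma 16 to the measures $p_i^{\otimes k}$ gives a set $J$ of size $M$ and exceptional sets $E_g$. For every $g$,
$$\frac1{M^2}\sum_{i,j\in J}|p_i(g)-p_j(g)|\le\eta+\frac{2c}M\le\delta .$$
Hence some $p$ $\gamma$-merges $(p_i)_{i\in J}$.

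Fix $g$. Since $M>c+2^{D+2}$, some $i\in J\setminus E_g$ has $\mathrm{dist}(p_i(g),I_g)\le4\gamma$. The committee's mean on $g$ is within $\eta+c/M\le\gamma$ of $p_i(g)$. Therefore $\mathrm{dist}(p(g),I_g)\le6\gamma$, and criterion (1) applies. ∎

### A.2 Proof of Theorem 5

**(1)$\Rightarrow$(2).** By (F3), the class $\mathcal G\cup\mathcal H$ also satisfies condition 1. We may therefore assume $\mathcal H=\emptyset$.

*Step 1: the rank is finite.* Suppose $\mathrm{Ldim}(\mathcal G)=\infty$. Take $c$ from Lemma 16 with $\eta=1/2$, and take the list length $m$ for $M=2c+2$. By (F1) there are $x_v\in V^k$ and $g_u\in\mathcal G$ with $g_u(x_v)=\mathbf 1[v\le u]$ for $u,v\in[m]$.

Point masses are product measures, so Lemma 16 applies to them and gives a set $J$. Let $u$ be the $(c+1)$-st element of $J$. Then $g_u(x_v)$ equals $1$ for $c+1$ indices $v\in J$ and $0$ for the other $c+1$. Removing $c$ indices cannot make these values lie within $1/2$ of each other, a contradiction. Thus $\mathrm{Ldim}(\mathcal G)<\infty$, and Lemma 14 gives $D(\gamma)<\infty$ for all $\gamma$.

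*Step 2: the Helly number is finite.* Fix $\gamma$ and put $D=D(\gamma)$. Take $c$ from Lemma 16 with $\eta=\gamma$. Choose $M>c+2^{D+2}$ with $kc/M\le\gamma$, and take the corresponding $m$.

Consider a specification in which any $2^m$ or fewer intervals are simultaneously $\gamma$-satisfiable in $\mathcal P$. Obtain $p_1,\dots,p_m\in\mathcal P$ from Lemma 17, and obtain $J$ by applying Lemma 16 to their $k$-th powers. The mixture $\bar p=\frac1M\sum_{i\in J}p_i$ belongs to $\mathcal P$, and
$$\bar p(g)=M^{-k}\sum_{i_1,\dots,i_k\in J}(p_{i_1}\otimes\dots\otimes p_{i_k})(g).$$

Given $g$, choose $i\in J\setminus E_g$ with $\mathrm{dist}(p_i(g),I_g)\le4\gamma$. All but a fraction $kc/M$ of the summands are within $\gamma$ of $p_i(g)$. Hence $\mathrm{dist}(\bar p(g),I_g)\le6\gamma$. This proves $h(\gamma,6\gamma)\le2^m$, and criterion (1) applies.

**(2)$\Rightarrow$(1).** Taking $\mathcal H=\emptyset$ and $\mathcal P=\Delta(V)$, Theorem 4 gives $\mathrm{LLdim}(\mathcal G)\le\mathrm{Ldim}(\mathcal G)<\infty$. Suppose that $\mathrm{twin}(\mathcal G)=\infty$, and take configurations from Lemma 19 whose sizes tend to infinity.

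*Step 1: separate the configurations.* Pass to a subsequence in which the tuple length $n$ and the set of constant positions are the same. Pass to a further subsequence in which the vertex at each constant position is either the same in all configurations or different in all of them. Call positions of the first kind *fixed*, and let $Z$ be the set of their vertices. At least one position is injective, since otherwise all the $p_i$ coincide and $\alpha=\beta$.

We now select configurations one at a time. Let $X$ be the finite set consisting of $Z$ and all vertices of the configurations selected so far. In all but finitely many configurations, the constant positions that are not fixed avoid $X$. Deleting at most $k|X|$ tuples makes the injective positions avoid $X$ as well.

This yields configurations of unbounded size whose sets $U$ of non-fixed entries are pairwise disjoint and disjoint from $Z$. Each distribution in a configuration gives the same mass $\rho\ge1/k$ to its own set $U$, and mass zero to the others.

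Let $\mathcal P$ be the convex hull of all these distributions. Let $\mathcal H$ consist of the point tests and the indicators of the sets $U$. It is a union of two families of disjoint sets, so it has finite Littlestone dimension by (F3). By assumption, $(\mathcal G\cup\mathcal H,\mathcal P)$ is foolable.

*Step 2: a large configuration cannot be merged.* Fix $\varepsilon>0$, and consider a configuration $g,p_1,\dots,p_M$ with set $U$. Its members agree on $g$ and on $U$. On each point test, all but at most $k$ of them agree. They thus form a $(2k/M)$-committee for these discriminators. For large $M\ge1/\varepsilon$, Proposition 11(c) gives a $p\in\mathcal P$ that $\varepsilon$-merges them on these discriminators.

Write $p$ as a mixture of the distributions generating $\mathcal P$, with weight $\pi_i$ on $p_i$. From $p(U)=\rho\sum_i\pi_i\ge\rho-\varepsilon$ we get $\sum_i\pi_i\ge1-k\varepsilon$.

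Let $v$ be the entry of the $i$-th tuple at an injective position, and let $\kappa$ be the mass that the constant positions contribute to $v$. The committee's mean mass at $v$ is at most $\kappa+1/M$, so
$$(1-k\varepsilon)\kappa+\pi_i/k\ \le\ p(\{v\})\ \le\ \kappa+1/M+\varepsilon .$$
It follows that $\pi_i\le3k^2\varepsilon$.

Let $r$ be the arity of $g$, and draw $r$ independent components of the mixture. With probability at least $1-k^2\varepsilon-\binom k2\,3k^2\varepsilon\ge1-3k^4\varepsilon$, they are distinct members of this configuration. Hence $|p(g)-\beta|\le3k^4\varepsilon$. Since also $|p(g)-\alpha|\le\varepsilon$, we obtain $c_k\le4k^4\varepsilon$, with $c_k$ the constant of Lemma 19. This is false for small $\varepsilon$.

**Classes containing their links.** Condition 2 implies that $\mathcal G$ is foolable. Conversely, let $\mathcal G$ be foolable and contain its links. Theorem 4 gives $\mathrm{Ldim}(\mathcal G)<\infty$, so it remains to bound the twin number. Suppose it is infinite, and let $\mathcal H$ be the unary part of $\mathcal G$.

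Fix $\varepsilon>0$ and take $\delta$ from Proposition 11(c). Take a sufficiently large configuration from Lemma 19, and apply Lemma 16 to the unary class $\mathcal H$ with $\eta=\delta/3$. For $M\ge\max\{3c/\delta,\,k^2/\varepsilon\}$, this gives a subconfiguration of size $M$ that is a $\delta$-committee for $\{g\}\cup\mathcal H$. Let $p$ $\varepsilon$-merge it, and let $\bar p$ be its uniform mixture.

Unary tests are linear, so $p$ and $\bar p$ differ by at most $\varepsilon$ on every link of $g$. Lemma 15 gives $|p(g)-\bar p(g)|\le k\varepsilon$. We also have $|p(g)-\alpha|\le\varepsilon$ and $|\bar p(g)-\beta|\le k^2/M\le\varepsilon$. Thus $c_k\le(k+2)\varepsilon$, which is false for small $\varepsilon$. ∎

### A.3 Bounds on the number of rounds

**Proposition 10 (Upper bound).** *If $D=D(\gamma)$ and $h=h(3\gamma,\varepsilon)$ are finite, then $T(\varepsilon+3\gamma)\le8hD\ln(4h)$.*

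*Proof.* We analyze the algorithm of Section 3, following the weighting scheme of Hanneke et al. (2021).

*Step 1: centers exist.* For a nonempty $A\subseteq\mathcal P$ of $\gamma$-rank $r$, define
$$f_A(g)=\sup\bigl\{a\in[0,1]:\ \{p\in A:p(g)\ge a\}\text{ has rank }r\bigr\}.$$
By this definition the upper tail has rank less than $r$, while $\{p\in A:p(g)>f_A(g)-\gamma\}$ has rank $r$. If the lower tail also had rank $r$, joining the two trees under the root $(g,f_A(g)-2\gamma)$ would give $A$ rank $r+1$. So both tails have smaller rank.

*Step 2: every iteration reduces the weight.* The sets with $f_A(g)<a_g$ weigh less than $\Phi/(4h)$, and so do those with $f_A(g)>b_g$. In particular $a_g\le b_g$. We maintain the invariant that $p^\star$ belongs to a listed set.

Suppose a proposal $p$ receives the objection $(g,+)$. Then $p^\star(g)>p(g)+\varepsilon+3\gamma\ge a_g+3\gamma$. Any replaced set that contained $p^\star$ therefore still contains it. The replaced sets weigh at least $\Phi/(4h)$, and each loses at least half its weight. The objection $(g,-)$ is symmetric.

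In a split, the sets whose centers lie in all the chosen intervals weigh at least $\Phi-2h\cdot\Phi/(4h)=\Phi/2$. Every member of such a set is more than $3\gamma$ from one of the intervals, so the set is covered by its at most $2h$ tails. Together these tails weigh at most half as much as the set.

In either case $\Phi$ is multiplied by at most $1-1/(8h)$. Initially $\Phi=(4h)^D$, and the invariant keeps $\Phi\ge1$. The bound follows. ∎

**Proposition 11 (Lower bounds).** *For every pair $(\mathcal G,\mathcal P)$:*

*(a) $D(\varepsilon)\le T(\varepsilon)$.*

*(b) $h(\gamma,\varepsilon+\gamma)\le T(\varepsilon)+1$.*

*(c) If the pair is foolable, then for every $\varepsilon>0$ there is $\delta>0$ such that, for every subclass $\mathcal G'\subseteq\mathcal G$, every $\delta$-committee for $\mathcal G'$ drawn from $\mathcal P$ is $\varepsilon$-merged on $\mathcal G'$ by a member of $\mathcal P$.*

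*Proof.* (a) The adversary descends an $\varepsilon$-shattered tree. At a node $(g,\theta)$ it objects with $(g,+)$ if the proposal has $p(g)\le\theta$, and with $(g,-)$ otherwise. The distribution realizing the resulting branch makes every objection legal.

(b) Assume $T=T(\varepsilon)$ is finite. Suppose that any $T+1$ intervals of a specification are simultaneously $\gamma$-satisfiable, but that no member of $\mathcal P$ $(\varepsilon+\gamma)$-satisfies them all. Answer each proposal $p$ with a $g$ such that $\mathrm{dist}(p(g),I_g)>\varepsilon+\gamma$, and with the sign pointing toward $I_g$. After $T+1$ rounds, choose a target that $\gamma$-satisfies the intervals used. All $T+1$ objections are legal for this target, a contradiction.

(c) Put $h=T(\varepsilon/2)+1$ and $\delta=\varepsilon/(2h)$. Let $f(g)$ be the committee's mean. Set $I_g=\{f(g)\}$ for $g\in\mathcal G'$ and $I_g=[0,1]$ otherwise. For each $g\in\mathcal G'$, the average of $|p_i(g)-f(g)|$ over $i$ is at most $\delta$. Given any $h$ discriminators of $\mathcal G'$, some member therefore has total deviation at most $h\delta=\varepsilon/2$ on them. Now apply (b). ∎

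**Proposition 12 (The full Littlestone dimension is necessary).** *If $\mathcal P=\Delta(V)$ and $\varepsilon\le(2e)^{-k}/3$, then $\mathrm{Ldim}^*(\mathcal G)=O(k2^k\,T(\varepsilon))$.*

*Proof.* Assume $T(\varepsilon)<\infty$, and take a shattered tree of depth $d$ for the dual class. Its nodes are discriminators, and each branch is realized by some $x\in V^k$. We encode each branch by a short list of records.

Given $x$, run one copy of an optimal generator for each nonempty $I\subseteq[k]$. The target of that copy is the distribution $u_{x,I}$ defined in Appendix B.4. Descend the branch of $x$.

At a node $g$, suppose that every current proposal is within $\varepsilon$ of its target on $g$. By Lemma 18, the proposals then determine $g(x)$ to within $1/3$, and hence exactly. Otherwise, give a legal objection $(g,\sigma)$ to one inaccurate copy $I$, and record the depth, $I$, $\sigma$ and $g(x)$.

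There are at most $R=2^kT(\varepsilon)$ records. From them a decoder can simulate all the copies and recover the branch. Hence
$$2^d\le\sum_{j\le R}\binom dj2^{(k+2)j}.$$
If $R=0$, this gives $d=0$. If $d\ge R\ge1$, the sum is at most $(2^{k+2}ed/R)^R$. Then $d/R\le k+2+\log_2(ed/R)$, so $d=O(kR)$. ∎

## Appendix B. Additional Lemmas

### B.1 Control along lines

**Lemma 13 (Ladders).** *Let $Q_1,\dots,Q_n$ be distributions. Suppose that for each $u<n$ there are $g_u$ and $\theta_u$ such that every $Q_v(g_u)$ is more than $\gamma$ from $\theta_u$, on one side for $v\le u$ and on the other for $v>u$. Then $\{Q_1,\dots,Q_n\}$ has $\gamma$-rank at least $\lfloor\log_2n\rfloor$.*

*Proof.* The tree that performs binary search for $v$ is $\gamma$-shattered. ∎

The next lemma is a sequential form of the step in Holzman et al. (2026) that isolates one coordinate and averages over the others.

**Lemma 14 (Rank along a line).** *Let $\mathcal F$ be a class of measurable Boolean functions on $X^k$ whose restriction to every axis-parallel line has dual Littlestone dimension at most $\ell^*$. Let $\mathcal Q$ be a family of product measures that agree in all factors but the $j$-th. Then its $\gamma$-rank with respect to $\mathcal F$ is at most $C^2\ell^*/\gamma^2$.*

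*In particular, viewing $\mathcal G$ as a unary class on $V^k$ gives $D(\gamma)\le C^2\,\mathrm{Ldim}^*(\mathcal G)/\gamma^2$.*

*Proof.* Take a shattered tree of depth $d$. Write the measure realizing the branch $\sigma$ as $q_\sigma\otimes R$, where $R$ is the product of the common factors. Sum the shattering inequalities along the branch, and average over uniform $\sigma$. Since $\theta_t$ depends only on earlier signs, $\mathbb E[\sigma_t\theta_t]=0$. Thus
$$\gamma d\le\mathbb E_{y\sim R}\ \mathbb E_\sigma\ \mathbb E_{v\sim q_\sigma}\sum_{t\le d}\sigma_tg_t(v,y).$$
For each fixed $y$, the inner expression is at most $\mathbb E_\sigma\max_v\sum_t\sigma_tg_t(v,y)$. By (F2), applied to the dual class on the line through $y$, this is at most $C\sqrt{\ell^*d}$. ∎

**Lemma 15 (Links control the discriminator).** *If $p$ and $q$ differ by at most $\varepsilon$ on every link of an $r$-ary discriminator $g$, then $|p(g)-q(g)|\le r\varepsilon$.*

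*Proof.* Replace the factors of $p^{\otimes r}$ by $q$ one at a time. By symmetry, each replacement changes the expectation by an average of differences on links. ∎

### B.2 Recombination on a grid

Let $P_1,\dots,P_m$ be product measures on $X^k$. Write $P_{i_1,\dots,i_k}$ for the product measure whose $j$-th factor is the $j$-th factor of $P_{i_j}$.

**Lemma 16 (Recombination).** *Let $\mathcal F$ be a class of measurable Boolean functions on $X^k$ with finite linear Littlestone dimension and twin number at most $w$. For every $\eta>0$ there is an integer $c$ with the following property.*

*For every $M$ there is $m$ such that, for any product measures $P_1,\dots,P_m$, some $J\subseteq[m]$ of size $M$ satisfies the following. For each $g\in\mathcal F$ there is $E_g\subseteq J$ with $|E_g|\le c$ such that all the numbers*
$$P_{i_1,\dots,i_k}(g),\qquad i_1,\dots,i_k\in J\setminus E_g,$$
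*are within $\eta$ of each other. Repeated indices are allowed.*

*Proof.* Put $\xi=\eta/(8k^2)$. By (F1) and Lemma 14, there is an integer $d$ such that every family of product measures agreeing in all factors but one has $\xi$-rank less than $d$. Set
$$L=2^d+1,\qquad W=\lceil1+kw/\xi\rceil^{kw},\qquad c=W^2L .$$

**Step 1: choose $J$.** For $I=\{i_1<\dots<i_n\}$, define the *pattern* of $g$ on $I$ to be the array
$$\Bigl(\bigl\lfloor P_{i_{s_1},\dots,i_{s_k}}(g)/\xi\bigr\rfloor\Bigr)_{s\in[n]^k}.$$
Color $I$ by the set of patterns of all $g\in\mathcal F$. The number of colors depends only on $n$, $k$ and $\xi$. For large $m$, Ramsey's theorem gives a set $J$ of size $M$ such that, for each $n\le L+k$, all $n$-subsets of $J$ have the same color.

**Step 2: form blocks.** Fix $g$. Its twin classes are measurable, since finitely many sections of $g$ separate them. Define the *type* of an index $i$ to be the list of masses that the $k$ factors of $P_i$ give to the twin classes, each rounded down to a multiple of $\xi/(kw)$. There are at most $W$ types.

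Replacing one index in $P_{i_1,\dots,i_k}(g)$ by an index of the same type changes the value by at most $\xi/k$. Replacing all $k$ indices changes it by at most $\xi$.

Call a type *frequent* if it has at least $WL$ members in $J$. Let $E_g$ be the set of indices in $J$ of the other types, so that $|E_g|\le c$. If no type is frequent, there is nothing to prove.

Otherwise, there are blocks $B_1<\dots<B_t$ in $J$, one for each frequent type, each consisting of $L$ indices of that type. To find them, scan $J$ in increasing order. Close a block as soon as an unused frequent type has appeared $L$ times since the previous block. Each block costs every other unused frequent type at most $L-1$ indices, so all of them receive blocks.

For $b\in[t]^k$, put $F(b)=P_{\min B_{b_1},\dots,\min B_{b_k}}(g)$. Every number in the statement of the lemma is within $\xi$ of a value of $F$.

**Step 3: compare two points on a line.** Suppose that $b$ and $b'$ differ only in coordinate $j$, that $b_j<b'_j$, and that no other coordinate $b_s$ lies strictly between $b_j$ and $b'_j$. We claim that
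$$|F(b)-F(b')|\le6\xi.\tag{2}$$

For $s\ne j$, choose the representative $r_s=\min B_{b_s}$ if $b_s\le b_j$, and $r_s=\max B_{b_s}$ otherwise. Let $Y$ be $B_{b_j}$ without its least element, and let $Y'$ be $B_{b'_j}$ without its greatest element. Every representative lies below all of $Y$ or above all of $Y'$.

For $0\le u\le L-1$, let $I_u$ consist of the representatives, $u$ elements of $Y$, and $L-1-u$ elements of $Y'$. These sets have equal size, at most $L+k$, and the representatives occupy the same positions in each. By Step 1, there is $g_u\in\mathcal F$ whose pattern on $I_{L-1}$ equals the pattern of $g$ on $I_u$.

Write $Y=\{y_1<\dots<y_{L-1}\}$. Let $Q_v$ be the recombined measure with index $y_v$ in coordinate $j$ and index $r_s$ in each coordinate $s\ne j$. Equality of patterns and the estimate of Step 2 give
$$|Q_v(g_u)-F(b)|\le2\xi\quad(v\le u),\qquad|Q_v(g_u)-F(b')|\le2\xi\quad(v>u).$$
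If (2) failed, Lemma 13 would apply with every threshold equal to $(F(b)+F(b'))/2$. The $2^d$ measures $Q_v$ would then have $\xi$-rank at least $d$. They agree in all factors but the $j$-th, which contradicts the choice of $d$.

**Step 4: cross the grid.** On any axis-parallel line of $[t]^k$, the $k-1$ fixed coordinates cut $[t]$ into at most $k$ intervals. Any two points of the line are therefore joined by at most $k$ steps of the form (2). Any two points of the grid are joined by at most $k^2$ such steps. The numbers in the statement thus differ by at most $(6k^2+2)\xi\le\eta$. ∎

### B.3 Lists with few exceptions

The following lemma adapts the classical proof that types in stable theories are definable by majority votes.

**Lemma 17.** *Let $D=D(\gamma)<\infty$. Suppose that any $2^m$ or fewer intervals of a specification are simultaneously $\gamma$-satisfiable in $\mathcal P$. Then there are $p_1,\dots,p_m\in\mathcal P$ such that, for every $g$, at most $2^{D+2}$ indices $i$ have $\mathrm{dist}(p_i(g),I_g)>4\gamma$.*

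*Proof.* Write $I_g=[a_g,b_g]$, and choose the distributions in order, starting from any $p_1\in\mathcal P$. After choosing $p_t$, consider each $S\subseteq[t]$ with $\max S=t$. If some $g$ has $p_i(g)>b_g+4\gamma$ for all $i\in S$, fix one such witness $g_S^+$. In the same way, fix a witness $g_S^-$ for the inequalities $p_i(g)<a_g-4\gamma$, if one exists.

For $t<m$, at most $2^{t+1}\le2^m$ witnesses have been fixed. Choose $p_{t+1}$ to $\gamma$-satisfy all their intervals.

Suppose some $g$ has $p_i(g)>b_g+4\gamma$ at indices $i_1<\dots<i_n$. Then $g_u:=g^+_{\{i_1,\dots,i_u\}}$ is defined for every $u\le n$, and
$$p_{i_v}(g_u)>b_{g_u}+4\gamma\quad(v\le u),\qquad p_{i_v}(g_u)\le b_{g_u}+\gamma\quad(v>u).$$
Lemma 13, with $\theta_u=b_{g_u}+5\gamma/2$, gives $n<2^{D+1}$. The same bound holds for violations from below. ∎

### B.4 Polarization and twins

For a tuple $z$ of vertices and a nonempty set $I$ of positions, put $u_{z,I}=\frac1{|I|}\sum_{j\in I}\delta_{z[j]}$. For nonempty $I\subseteq[r]$, put $\tau_I=(-1)^{r-|I|}|I|^r/r!$. Then $\sum_I|\tau_I|\le2^rr^r/r!\le(2e)^r$.

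**Lemma 18 (Polarization).** *For an $r$-ary discriminator $g$ and $z_1,\dots,z_r\in V^r$,*
$$\sum_{\emptyset\ne I\subseteq[r]}\tau_I\,(u_{z_1,I}\otimes\dots\otimes u_{z_r,I})(g)=\frac1{r!}\sum_{\pi\in S_r}g\bigl(z_{\pi(1)}[1],\dots,z_{\pi(r)}[r]\bigr).$$
*In particular, $g(z)=\sum_I\tau_I\,u_{z,I}(g)$.*

*Proof.* Expand the left side over maps $\phi:[r]\to I$. The term $g(z_1[\phi(1)],\dots,z_r[\phi(r)])$ has coefficient $\frac1{r!}\sum_{I\supseteq\mathrm{im}\,\phi}(-1)^{r-|I|}$. This equals $1/r!$ for bijections and zero for all other maps. The symmetry of $g$ gives the right side. ∎

**Lemma 19 (Many twin classes obstruct mixing).** *Suppose $\mathrm{twin}(\mathcal G)=\infty$, and put $c_k=1/(2k(2e)^k)$. For every $M\ge k$ there is a* configuration *of size $M$. It consists of a discriminator $g\in\mathcal G$ of arity $r$, tuples $a_1,\dots,a_M\in V^n$ with $1\le n\le r$, and numbers $\alpha,\beta$ with $|\alpha-\beta|\ge c_k$. Writing $p_i=u_{a_i,[n]}$, it satisfies:*

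1. *$p_i(g)=\alpha$ for every $i$.*
2. *$(p_{i_1}\otimes\dots\otimes p_{i_r})(g)=\beta$ whenever the indices are distinct.*
3. *For every position $j$, the map $i\mapsto a_i[j]$ is constant or injective.*

*Proof.* Let $m$ be large in terms of $M$ and $k$. Choose $g$ with more than $2^{((k+1)m)^k}$ twin classes. Its arity $r$ is at least $2$.

We choose $x_i,x_i'\in V$ and $y_i\in V^{r-1}$ successively for $i\in[m]$. Let $X$ be the set of vertices used before step $i$, so that $|X|\le(k+1)m$. By the pigeonhole principle, two vertices $x_i,x_i'$ that are not twins satisfy
$$g(x_i,y)=g(x_i',y)\qquad\text{for all }y\in X^{r-1}.$$
After exchanging them if necessary, choose $y_i$ with $g(x_i,y_i)=1$ and $g(x_i',y_i)=0$. Put $z_i=(x_i,y_i)$ and $z_i'=(x_i',y_i)$.

For an $r$-subset $S\subseteq[m]$, let $R(S)$ be the right side of Lemma 18 for $(z_i)_{i\in S}$, and define $R'(S)$ from $(z_i')_{i\in S}$. In a $1/r$ fraction of the terms, the first coordinate comes from the largest index of $S$. By construction these terms are equal in the two sums. Hence $R(S)-R'(S)\le1-1/r$, whereas $g(z_i)-g(z_i')=1$.

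For nonempty $I\subseteq[r]$, the numbers $u_{z_i,I}(g)$ and $(\bigotimes_{i\in S}u_{z_i,I})(g)$ are multiples of $|I|^{-r}$ in $[0,1]$. By Ramsey's theorem, we may keep $M$ indices on which they take constant values $\alpha_I$ and $\beta_I$, and likewise for $z'$. By also coloring pairs of indices according to which positions hold equal vertices, we make every position constant or injective.

Fix a remaining index $i$ and an $r$-subset $S$ of the remaining indices. At least one of $|g(z_i)-R(S)|$ and $|g(z_i')-R'(S)|$ is at least $1/(2r)$. Assume it is the first, as the other case is identical. Lemma 18 gives
$$\frac1{2r}\le\Bigl|\sum_I\tau_I(\alpha_I-\beta_I)\Bigr|\le(2e)^r\max_I|\alpha_I-\beta_I|.$$
Take a maximizing $I$, and let $a_i$ be the restriction of $z_i$ to $I$. ∎

## Appendix C. Examples

### C.1 The birthday test

Fix $\varepsilon<1/2$. If the proposal $p$ has collision probability below $1-\varepsilon$, the adversary objects with the collision test and sign $+$. Otherwise
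$$\max_vp(\{v\})\ge\sum_vp(\{v\})^2\ge1-\varepsilon>\varepsilon,$$
and it objects with the point test of a heaviest vertex and sign $-$.

All these objections are legal for a point mass at any vertex that has not been named. Such a vertex remains after $n-1$ rounds on $[n]$, and after any finite number of rounds on $\mathbb N$.

The point tests alone form a unary Littlestone class, so they are foolable. The collision test alone is foolable by Theorem 4, because every $\delta$-committee for a single discriminator has a member within $\delta$ of its mean.

Since the point tests have finite Littlestone dimension, a differentially private algorithm can output a distribution that matches the target on all of them to within $\varepsilon/2$, with high probability (Bousquet, Livni and Moran, 2020). The point tests are exactly the links of the collision test. By Lemma 15, the same output matches the whole class to within $\varepsilon$.

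### C.2 Proof of Proposition 6

The class has finite Littlestone dimension by (F3). By Theorem 4, we only need to decide whether it is mergeable. Write $\lambda_i=\lambda(H_i)$.

Suppose $\lambda_0<\lambda_1$. For $j\le M$, let $p_j$ be a maximizing distribution on $V_j$. These form a $(2/M)$-committee. Any $p$ that $\varepsilon$-merges them has $p(V_j)\le\varepsilon+1/M$ for all $j$. Therefore
$$\lambda_1-\varepsilon\le p(g)\le\lambda_0+\sum_{j\ge1}p(V_j)^k\le\lambda_0+\varepsilon+1/M .$$
This is impossible for $\varepsilon=(\lambda_1-\lambda_0)/4$ and large $M$.

Suppose $\lambda_0\ge\lambda_1$. Given $\varepsilon$, put $\delta=\varepsilon/(2+4/\varepsilon)$, and take a $\delta$-committee with mean $f$. The set $A=\{j:f(\mathbf 1_{V_j})>\varepsilon/2\}$ has at most $2/\varepsilon$ elements. By averaging, some member $q$ is within $\varepsilon/2$ of $f$ on $g$ and on every $V_j$ with $j\in A$.

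Let $s$ be the mass of $q$ outside $\bigcup_{j\in A}V_j$. This mass contributes some amount $b\le\lambda_0s^k$ to $q(g)$. We redistribute it as follows. Place mass $(b/\lambda_0)^{1/k}\le s$ on $H_0$ according to a maximizing distribution, which contributes exactly $b$. Spread the remainder evenly over at least $2/\varepsilon$ copies $V_j$ with $j\notin A$.

The remainder contributes at most $\varepsilon/2$ to the expectation of $g$. For $j\notin A$, both the new mass of $V_j$ and $f(\mathbf 1_{V_j})$ lie in $[0,\varepsilon/2]$. The new distribution therefore $\varepsilon$-merges the committee. ∎

### C.3 Stars

On a line obtained by fixing $y_A$, the class restricts to $\{0,\mathbf 1_A\}$. On a line obtained by fixing $x\in\mathbb N$, each star is supported on at most one point. The linear Littlestone dimension is therefore $1$. For nonempty $A$, the twin classes of $g_A$ are $\{y_A\}$, $A$, and the remaining vertices.

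Let $\mathcal H$ be a unary class of finite VC dimension, and fix $\varepsilon>0$. Draw two large independent samples from the uniform distribution on a much larger finite subset of $\mathbb N$. By VC uniform convergence, with positive probability they form disjoint sets $A,A'$ whose uniform distributions $u_A,u_{A'}$ are within $\varepsilon$ on $\mathcal H$.

The distributions $\frac12(\delta_{y_A}+u_A)$ and $\frac12(\delta_{y_A}+u_{A'})$ are then also within $\varepsilon$ on $\mathcal H$. Their values on $g_A$ are $1/2$ and $0$.
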